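\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mdframed,tikz}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}

\title{Short Hardness Proofs for Paths and Diameters of Simple Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Black and Steiner proved that it is NP-hard to compute a shortest monotone path on a simple polytope, and NP-hard to compute the diameter of a simple polytope. We give short, self-contained proofs of both theorems. For paths we use a variant of their fractional knapsack polytope, and a count of tight inequalities replaces the classification of its edges. For diameters we replace their iterated truncations by a single explicit lifting into one more dimension. The proofs also show that both problems are strongly NP-hard.
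\end{abstract}

\maketitle

\section{Introduction}

The simplex method solves a linear program by pivoting from one feasible basis to the next. Two natural benchmarks for it are the least number of pivots that lead to an optimum, and the diameter of the graph of the feasible region. This note concerns the complexity of computing them.

Let $P=\{x\in\R^d: Ax\le b\}$ be a nonempty polytope given by $m$ rational inequalities. We write $d_P(u,v)$ for the distance between vertices $u,v$ in the \textbf{graph} of $P$, and $\diam(P)$ for the largest such distance. A path is \textbf{monotone} if a given linear objective increases at each step. We call the description of $P$ \textbf{nondegenerate} if exactly $d$ inequalities are tight at each vertex. We use the following textbook consequences of nondegeneracy. The polytope is $d$-dimensional and \textbf{simple}, and each inequality that is tight somewhere on $P$ defines its own facet. Two vertices are adjacent exactly when they share $d-1$ tight inequalities. Feasible bases correspond to vertices, and pivots correspond to edges traversed in an improving direction.

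For polytopes that need not be simple, the hardness of the diameter goes back to Frieze and Teng \cite{FT}, and Sanit\`a \cite{Sanita} proved strong NP-hardness. De Loera, Kafer and Sanit\`a \cite{DKS} proved the hardness of shortest monotone paths, and asked what happens for simple polytopes.

\medskip
\begin{mdframed}
\textsc{$k$-(Monotone) Distance on simple polytopes}

\noindent\textbf{Input:} An inequality description of a simple polytope $P$, a vertex $u$, an integer $k$, and a second vertex $v$ (in the monotone version, a linear objective $c$ instead of $v$).

\noindent\textbf{Decision:} Is $d_P(u,v)\le k$? In the monotone version: does some monotone path with at most $k$ edges lead from $u$ to a maximizer of $c$?
\end{mdframed}
\medskip

Black and Steiner \cite{BS} showed that both versions are NP-hard, already for \textbf{fractional knapsack polytopes}, that is, cubes cut by one halfspace. Hardness of the first version also follows from the independent work of Dorfer \cite{Dorfer} on the associahedron. We reprove \cite[Theorem 1.1, Corollary 1.2, Theorem 1.3]{BS} in the following form. Here \emph{strongly} means that the problem remains hard when all numerators and denominators are written in unary. The reductions in \cite{BS} start from \textsc{Partition} and do not give this.

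\begin{theorem}\label{thm:paths}
\textsc{$k$-Distance} and \textsc{$k$-Monotone Distance on simple polytopes} are strongly NP-hard, even for $d$-dimensional fractional knapsack polytopes with $m=2d+1$ facets and $k=m-d-2$.
\end{theorem}

The problem \textsc{Pivot-distance} asks whether at most $k$ pivots lead from a given feasible basis to an optimal one. Our descriptions are nondegenerate, so we also recover \cite[Corollary 1.4]{BS}.

\begin{cor}\label{cor:pivot}
\textsc{Pivot-distance} is strongly NP-hard.
\end{cor}

Most of \cite{BS} is devoted to the NP-hardness of the next problem \cite[Theorem 1.5]{BS}, whose status Kaibel and Pfetsch had listed as unknown \cite[Problem 10]{KP}.

\medskip
\begin{mdframed}
\textsc{Diameter of simple polytopes}

\noindent\textbf{Input:} An inequality description of a simple polytope $P$ and an integer $k$.

\noindent\textbf{Decision:} Is every pair of vertices of $P$ at distance at most $k$?
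\end{mdframed}
\medskip

\begin{theorem}\label{thm:diam}
\textsc{Diameter of simple polytopes} is strongly NP-hard, even for $d$-dimensional polytopes with $10d+1$ facets.
\end{theorem}

Our main contribution is the proof of Theorem~\ref{thm:diam}. We keep the strategy that Black and Steiner adapted from Frieze and Teng: erect tall towers at two vertices $u$ and $v$, so that the diameter is attained between their tips and reveals $d_P(u,v)$. In \cite{BS} each tower is built by $\Theta(d^3)$ successive truncations. These are tracked by generating functions and grouped into ``silos''. The silos must be rotated against one another to avoid an additive error in the diameter, and a separate argument bounds the encoding length.

We do not truncate at all. We \emph{slice} $P$ by $r$ parallel hyperplanes near $u$ and by $r$ more near $v$, and keep all the pieces. Each slice is a simplex, so the resulting towers are just stacks of cliques, in which distances are evident. The sliced polytope is only a cell complex, but a concave function $f>0$ that bends along the slices turns it into the upper boundary, and also the lower boundary, of the polytope
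\[
Q=\{(x,y): x\in P,\ |y|\le f(x)\}.
\]
This polytope is simple, its inequalities are given by a formula, and its diameter is $d_P(u,v)+2r+1$ as soon as $r\ge\diam(P)$. Lifting by a concave function is the standard device behind regular subdivisions \cite[Lecture 5]{Ziegler}; what we add is its use for building towers.

The reduction for Theorem~\ref{thm:paths} is essentially that of Black and Steiner. We reparametrize the last coordinate of their polytope and repeat its negative weight. The gain lies in the analysis. The usual count for nonrevisiting paths makes their six types of edges unnecessary, and the objective is one whose maximizer is evident. The ordering problem that appears along the way is the stock size problem of Kellerer, Kotov, Rendl and Woeginger \cite{KKRW}, and its connection with \textsc{3-Partition} is standard.

Section~\ref{sec:paths} proves Theorem~\ref{thm:paths} and Corollary~\ref{cor:pivot}, and Section~\ref{sec:diam} proves Theorem~\ref{thm:diam}. Apart from elementary facts about polytopes, we use only the hardness of \textsc{3-Partition}. We do not revisit the separate, algorithmic result of \cite{BS} on rock extensions.

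\section{Shortest Paths}\label{sec:paths}

The following problem is strongly NP-complete \cite[Problem SP15]{GJ}.

\medskip
\begin{mdframed}
\textsc{3-Partition}

\noindent\textbf{Input:} Positive integers $b_1,\dots,b_{3q},\beta$ with $\beta/4<b_i<\beta/2$ and $\sum_i b_i=q\beta$.

\noindent\textbf{Decision:} Can the $b_i$ be split into $q$ groups, each of sum $\beta$?
\end{mdframed}
\medskip

Given an instance, let $n:=4q$ and $w:=(b_1,\dots,b_{3q},-\beta,\dots,-\beta)\in\mathbb{Z}^n$. The entries of $w$ sum to zero. Define
\[
K:=\Bigl\{(x,z)\in[0,1]^n\times\bigl[-\tfrac12,\beta+\tfrac12\bigr] \;:\; w^{\intercal}x\le z\Bigr\},
\qquad u:=(\mathbf 0,0),\qquad v:=(\mathbf 1,0).
\]
This is a box cut by one halfspace, so rescaling $z$ to range over $[0,1]$ makes it a fractional knapsack polytope. We call the vertices of the box \textbf{corners}, and write $H$ for the hyperplane $w^{\intercal}x=z$. Summing the slacks of the inequalities that are tight at $u$, and at $v$, gives the affine functions
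\[
s_u(x,z):=\sum_{i=1}^n x_i+(z-w^{\intercal}x),
\qquad
s_v(x,z):=\sum_{i=1}^n (1-x_i)+(z-w^{\intercal}x).
\]
For $p\in\{u,v\}$, the function $s_p$ is nonnegative on $K$ and vanishes there only at $p$. In particular, $u$ and $v$ are vertices.

\begin{lem}\label{lem:simple}
The description of $K$ is nondegenerate, and $K$ has dimension $n+1$ and $2n+3$ facets.
\end{lem}

\begin{proof}
A point with more than $n+1$ tight inequalities would be a corner on $H$. There is none, because at a corner $w^{\intercal}x$ is an integer and $z$ is not. Each of the $2n+3$ inequalities is tight at one of the points $u$, $v$, $(\mathbf 0,\beta+\frac12)$, $(e_n,-\frac12)$ of $K$, and so defines a facet.
\end{proof}

\begin{lem}\label{lem:distance}
We have $d_K(u,v)\ge n$, with equality if and only if the \textsc{3-Partition} instance has a solution. Along any path of length $n$ from $u$ to $v$, the function $s_v$ decreases at every step.
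\end{lem}

\begin{proof}
Each step along an edge makes one tight inequality slack and one slack inequality tight. On the way from $u$ to $v$, all $n$ inequalities $x_i\ge0$ must become slack, and all $n$ inequalities $x_i\le1$ must become tight. So at least $n$ steps are needed, and a path with exactly $n$ steps makes no other exchanges. Every vertex of such a path therefore lies on $H$ and has $n$ tight bounds on $x$. That is, it has the form
\begin{equation}\label{eq:points}
(x,w^{\intercal}x)\quad\text{with}\quad x\in\{0,1\}^n,
\end{equation}
and each step raises one $x_i$ from $0$ to $1$. This lowers $s_v$ by one.

Since $w$ is integral, a point of the form \eqref{eq:points} lies in $K$ exactly when $0\le w^{\intercal}x\le\beta$. It is then a vertex. Two such vertices whose $x$-parts differ in one coordinate share $n$ tight inequalities, and so are adjacent. Hence a path of length $n$ exists if and only if \emph{the entries of $w$ can be ordered so that all partial sums lie in $[0,\beta]$}.

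A solution of the instance gives such an order: list the groups in turn, each followed by one entry $-\beta$. Conversely, in such an order the partial sum must be $\beta$ just before each entry $-\beta$ and $0$ just after it. So the $q$ negative entries are preceded by $q$ disjoint blocks of positive entries, each of sum $\beta$. These blocks use up all the $b_i$, since $\sum_i b_i=q\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths} and Corollary~\ref{cor:pivot}]
Take the linear objective $c:=n-s_v$, whose only maximizer on $K$ is $v$. By Lemma~\ref{lem:distance}, three statements are equivalent: the instance has a solution; $d_K(u,v)\le n$; some monotone path of length at most $n$ leads from $u$ to $v$. By Lemma~\ref{lem:simple} we have $d=n+1$ and $m=2n+3$, so $m=2d+1$ and $n=m-d-2$. By the same lemma, monotone paths correspond to sequences of pivots. All numerators and denominators in the reduction are bounded by a polynomial in $n$ and $\beta$.
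\end{proof}

\section{Diameters}\label{sec:diam}

Let $P\subseteq\R^d$ be any polytope with a nondegenerate description. Let $u,v$ be vertices at distance $D\ge2$, and let $r\ge\diam(P)$ be an integer. For each $p\in\{u,v\}$ choose an affine function $h_p$ such that
\begin{equation}\label{eq:h}
h_p(p)=0\qquad\text{and}\qquad h_p>2r\ \text{ at every other vertex of }P.
\end{equation}
Then $h_u,h_v\ge0$ and $h_u+h_v>2r$ at all vertices, and hence on all of $P$. So the $2r$ \textbf{slices} $P\cap\{h_p=i\}$, for $p\in\{u,v\}$ and $i=1,\dots,r$, are pairwise disjoint and contain no vertex of $P$. They cut $P$ into $2r+1$ \textbf{cells}. We list these, together with an affine function $f_C$ for each cell $C$:
\begin{align*}
C_{p,j}&:=P\cap\{j\le h_p\le j+1\}, & f_{C_{p,j}}&:=1+\textstyle\sum_{i=1}^{j}i+(r-j)h_p \qquad(0\le j<r),\\
C_*&:=P\cap\{h_u\ge r,\ h_v\ge r\}, & f_{C_*}&:=1+\textstyle\sum_{i=1}^{r}i.
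\end{align*}
A point of $P$ lies in two cells if it is on a slice, and in one cell otherwise. Our polytope has one new variable and $4r+2$ new inequalities:
\[
Q:=\{(x,y)\in P\times\R \;:\; -f_C(x)\le y\le f_C(x)\text{ for every cell }C\}.
\]

To describe its graph, we build a graph $G$ from the graph of $P$; see Figure~\ref{fig:slices}. For each $p\in\{u,v\}$, subdivide each of the $d$ edges at $p$ at the $r$ points where $h_p=1,\dots,r$. The $d$ new vertices with $h_p=i$ form \textbf{level} $i$, and we join them into a clique. The vertex $p$ and its $r$ levels form the \textbf{tower} at $p$, and level $r$ is its \textbf{base}. Contracting both towers gives back the graph of $P$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.3,yscale=0.9]
\draw[thick] (-4,0)--(0,1.6)--(4,0)--(0,-1.6)--cycle;
\foreach \x/\y in {-3.1/0.36,-2.2/0.72,2.2/0.72,3.1/0.36}{
  \draw[thick,blue] (\x,\y)--(\x,-\y);
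  \node[circle,fill=blue,inner sep=1.3pt] at (\x,\y) {};
  \node[circle,fill=blue,inner sep=1.3pt] at (\x,-\y) {};}
\foreach \x/\y in {-4/0,4/0,0/1.6,0/-1.6}
  \node[circle,fill=black,inner sep=2pt] at (\x,\y) {};
\node at (-4.25,0) {$u$}; \node at (4.25,0) {$v$};
\node at (0,0) {$C_*$};
\node at (-2.65,0) {$C_{u,1}$}; \node at (2.65,0) {$C_{v,1}$};
\end{tikzpicture}
\caption{The graph $G$ for a quadrilateral $P$ and $r=2$. The graph of $Q$ consists of two copies of $G$, joined by an edge at each of the four vertices of $P$.}
\label{fig:slices}
\end{figure}

\begin{lem}\label{lem:lift}
The description of $Q$ is nondegenerate. The graph of $Q$ consists of two disjoint copies $G^+$ and $G^-$ of $G$, together with a \textbf{vertical} edge $a^+a^-$ for each vertex $a$ of $P$.
\end{lem}

\begin{proof}
First, the vertices and edges of the cells are exactly those of $G$. Indeed, the hyperplane $h_p=i$ separates $p$ from the other vertices of the simple polytope $P$. So its slice is a simplex, and the graph of this simplex is the clique on level $i$. Away from the slices a cell coincides locally with $P$. So the vertices and edges of cells not contained in a slice are the vertices of $P$ and the pieces into which the slices cut the edges of $P$.

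Next consider, on $P$, the positive function
\[
f(x):=1+\sum_{i=1}^r\min\{i,\,h_u(x),\,h_v(x)\}.
\]
Each $f_C$ arises from $f$ by selecting one argument in every minimum. Thus $f(x)\le f_C(x)$, with equality exactly when all selected arguments are minimal. For $C_*$ this means $h_u(x),h_v(x)\ge r$. For $C_{p,j}$ it means $j\le h_p(x)\le j+1$; the other of $h_u(x),h_v(x)$ then exceeds $r$ automatically. In both cases equality holds exactly when $x\in C$.

Since the cells cover $P$, it follows that $Q=\{(x,y):x\in P,\ |y|\le f(x)\}$. It also follows that the face of $Q$ defined by $y=f_C(x)$ is the graph of the affine function $f_C$ over $C$, which is an affine copy of $C$. The vertices and edges of these faces form a copy $G^+$ of $G$, with vertices $a^+:=(a,f(a))$. The faces defined by $y=-f_C(x)$ give a copy $G^-$, which is disjoint from $G^+$ since $f>0$.

A nonempty face of $Q$ that lies in none of these faces is cut out by inequalities of $P$ alone. It thus equals $\{(x,y):x\in F,\ |y|\le f(x)\}$ for a face $F$ of $P$. Each such set is a face of dimension $\dim F+1$. So there are no further vertices, and the further edges are exactly the vertical ones.

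Finally, we count the inequalities tight at $a^\pm$. If $a$ is a vertex of $P$, then it lies in one cell, so $d$ old inequalities and one new one are tight. Otherwise $a$ is interior to an edge of $P$ and lies in two cells, so $d-1$ old inequalities and two new ones are tight. The total is $d+1$ in both cases.
\end{proof}

\begin{theorem}\label{thm:formula}
We have $\diam(Q)=D+2r+1$.
\end{theorem}

\begin{proof}
A path from $u^+$ to $v^-$ uses a vertical edge, and its nonvertical edges project to a walk from $u$ to $v$ in $G$. This walk has at least $r$ edges inside each tower, because a tower can be entered or left only at its base. It has at least $D$ other edges, as we see by contracting the towers. Hence $\diam(Q)\ge D+2r+1$.

For the upper bound, it suffices to join any two vertices $a,b$ of $G$ by a walk of length at most $D+2r$ that visits a vertex of $P$. At that vertex we can change between $G^+$ and $G^-$ in one more step. If $a$ and $b$ both lie in the tower at $p$, then the walk through $p$ has length at most $2r$. So assume that they do not lie in the same tower.

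From any vertex of a tower, any prescribed vertex of its base can be reached in at most $r$ steps. Indeed, from $p$ we follow a subdivided edge. From level $i\ge1$ we take at most one step within the level and then $r-i$ steps along a subdivided edge.

Now contract the towers, take a shortest path in $P$ between the images of $a$ and $b$, and expand it to a walk from $a$ to $b$ in $G$. Each of $u,v$ costs at most $r$ extra steps if it is an end of the path. It costs one extra step, within the base, if it is an inner vertex. If $a$ and $b$ lie in different towers, then the walk has length at most $D+2r$, and it visits a vertex of $P$ between the towers because $D\ge2$. Otherwise one of $a,b$ lies outside the towers and is itself a vertex of $P$. The walk then has length at most $\diam(P)+r+1\le 2r+1\le D+2r$.
\end{proof}

To apply this to the polytope $K$ of Section~\ref{sec:paths}, we need explicit choices of $r$, $h_u$ and $h_v$. A diameter bound like the following one is also used in \cite{BS}.

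\begin{lem}\label{lem:parameters}
We have $\diam(K)\le 2n+4$. For $p\in\{u,v\}$, we have $s_p\ge\frac1{2\beta}$ at every vertex of $K$ other than $p$.
\end{lem}

\begin{proof}
A vertex of $K$ is either a corner or the point where $H$ crosses an edge of the box. In the second case it is adjacent to the end of that edge that lies in $K$. Let $o$ be the corner minimizing $w^{\intercal}x-z$. Starting at any corner in $K$, change the coordinates one at a time to those of $o$. This never increases $w^{\intercal}x-z$, so we move along edges of $K$. Thus every vertex is within distance $n+2$ of $o$.

At a vertex, all coordinates are multiples of $\frac12$, except possibly for one $x_i$ that is determined by $w^{\intercal}x=z$ and so is a multiple of $\frac1{2|w_i|}$. Hence the coordinates have a common denominator of at most $2\beta$. The second claim follows, since $s_p$ has integer coefficients and is positive on $K\setminus\{p\}$.
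\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Given a \textsc{3-Partition} instance, construct $Q$ from
\[
P:=K,\qquad r:=2n+4,\qquad h_u:=6\beta r\,s_u,\qquad h_v:=6\beta r\,s_v.
\]
Lemma~\ref{lem:parameters} gives $r\ge\diam(K)$ and \eqref{eq:h}, and Lemma~\ref{lem:distance} gives $D\ge n\ge2$. By Lemma~\ref{lem:lift}, the polytope $Q$ is simple. It has dimension $n+2$ and $(2n+3)+(4r+2)=10(n+2)+1$ facets. Its inequalities are explicit, and their coefficients are multiples of $\frac12$ bounded by a polynomial in $n$ and $\beta$. By Theorem~\ref{thm:formula},
\[
\diam(Q)=d_K(u,v)+4n+9.
\]
So by Lemma~\ref{lem:distance}, the instance has a solution if and only if $\diam(Q)\le5n+9$.
\end{proof}

\begin{remark}
The construction is efficient for any rational simple polytope $P$, given $r\ge\diam(P)$. By Cramer's rule, the sum of the slacks of the inequalities tight at $p$ satisfies \eqref{eq:h} after multiplication by an integer of polynomial encoding length. Theorem~\ref{thm:formula} therefore also replaces the general reduction from distance to diameter in \cite[Section 3]{BS}, since distances below $2$ can be recognized directly. The price is one extra dimension, whereas truncation preserves the dimension.
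\end{remark}

\section{Conclusion}

Both reductions separate yes-instances from no-instances by a single step. They therefore do not answer the question of Black and Steiner whether shortest paths on simple polytopes are APX-hard. It would also be interesting to know whether the $\Pi_2^p$-hardness of the diameter, proved by Wulf \cite{Wulf} for general polytopes, persists for simple ones.

\end{document}
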